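# Equilibrium Weight Space Densities for Isotropic LMS: A Short Proof in the Diffusion Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Leen and Moody found that, in the diffusion approximation, the LMS algorithm with independent additive target noise has a power-law equilibrium density rather than a Gibbs density. Their result covers zero-mean isotropic Gaussian inputs in any dimension, and general inputs with finite fourth moment in one dimension. We obtain both cases from one directional derivative and one reflection, with no moment factoring, matrix inversion or integrability test. The proof applies to all nonzero inputs whose second and fourth moments are finite and isotropic. It also shows that the power law is the only equilibrium density when it is normalizable, and that there is none otherwise. Finally we recover their exact evolution equation for single-weight sign-of-gradient updates without summing a series.

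## 1 Introduction: Setting and Earlier Work

Consider a learning rule with constant rate $\mu>0$,

$$\omega(n+1)=\omega(n)+\mu\,H[\omega(n),x(n)], \tag{1}$$

acting on weights $\omega\in\mathbb R^m$ and driven by i.i.d. exemplars $x(n)$. Leen and Moody (1993), hereafter LM, studied the probability density $P(\omega,n)$ of the weights under such rules. Their paper labels no theorem. We take its main result to be the closed form of the LMS equilibrium in the diffusion approximation, their equations (18) and (19). We prove it in section 2, together with the conclusions that they attach to it. Their other explicit result, equation (21) for the sign-of-gradient rule, is proved in section 3.

### 1.1 The Diffusion Approximation and Its Current

Write $\langle\cdot\rangle$ for the average over exemplars, and sum over repeated indices. One step of (1) changes the mean of a test function $f$ by $\int\langle f(\omega+\mu H)-f(\omega)\rangle P\,d\omega$. The diffusion, or Fokker-Planck, approximation keeps the terms of order $\mu$ and $\mu^2$. After integration by parts it reads $P(\omega,n+1)-P(\omega,n)=-\nabla\cdot J[P]$, with *current*

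$$J_i[P]=\mu A_iP-\frac{\mu^2}{2}\,\partial_j(B_{ij}P),\qquad A=\langle H\rangle,\quad B=\langle HH^T\rangle . \tag{2}$$

By an *equilibrium density* we mean a twice continuously differentiable probability density satisfying¹

$$\nabla\cdot J[P]=0 . \tag{3}$$

As in LM, the equilibrium results concern equation (3). They are not exact statements about the chain (1).²

### 1.2 Previous Derivations

For Gaussian LMS, LM express $B$ through the fourth-order input tensor, reduce that tensor by Gaussian moment factoring, and invert $B$ by the Sherman-Morrison formula. They then appeal to the potential conditions for detailed balance (Gardiner 1990) and evaluate a line integral. Non-Gaussian inputs in one dimension are a separate case.

We know of no other derivation for this diffusion matrix in general dimension. The power laws of Meng *et al.* (2020), Mori *et al.* (2021) and Wojtowytsch (2021) are for models in which $B$ is a scalar function times a constant matrix. The Gaussian LMS matrix does not have that form when $m>1$. Ziyin, Li and Ueda (2023) solve one-dimensional linear regression with the exact centered noise covariance.

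## 2 Equilibrium Densities from a Vanishing Current

We first show that it is enough to find one positive function with no current. LM quote the corresponding step from the literature. We include a proof, by a standard method, so that nothing is left to a citation.³

Let $A$ and $B$ be smooth, with $B$ positive definite at every point, and let

$$|A|\le C(1+|\omega|),\qquad \|B\|\le C(1+|\omega|^2). \tag{4}$$

Suppose that $J[G]=0$ for a smooth function $G>0$, not necessarily integrable. The product rule gives, for any differentiable $g$,

$$J[gG]=-\frac{\mu^2}{2}\,G\,B\nabla g . \tag{5}$$

Given an equilibrium density $P$, put $h=P/G$ and $Q=(1-e^{-h})G$, so that $0\le Q\le P$. By (5), $J[Q]=e^{-h}J[P]$. Hence, by (3) and (5),

$$\nabla\cdot J[Q]=\frac{\mu^2}{2}\,e^{-h}\,G\;\nabla h^TB\,\nabla h\;\ge\;0 . \tag{6}$$

Fix a smooth $f\ge0$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$, and set $f_N(\omega)=f(\omega/N)$ for $N\ge1$. Integrating by parts,

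$$\int f_N\,\nabla\cdot J[Q]\,d\omega=-\int Q\left[\mu A_i\,\partial_if_N+\frac{\mu^2}{2}B_{ij}\,\partial_i\partial_jf_N\right]d\omega . \tag{7}$$

The bracket vanishes outside $N\le|\omega|\le2N$, and by (4) it is bounded uniformly in $N$. Since $Q$ is integrable, (7) tends to zero as $N\to\infty$. The nonnegative continuous function (6) must therefore vanish, and $h$ is constant.

Thus *if $G$ is integrable, its normalization is the only equilibrium density; if it is not, there is no equilibrium density.*

### 2.1 The Current for the LMS Algorithm

Let the input $s\in\mathbb R^m$ have finite fourth moments, and let the target be $\omega_*\cdot s+\epsilon$. The noise $\epsilon$ is independent of $s$, with mean zero and variance $0<\sigma^2<\infty$. We use the coordinate $v=\omega-\omega_*$ and abbreviate $y=s\cdot v$. The LMS update is $H=(\epsilon-y)s$, so

$$A=-\langle ys\rangle,\qquad B=\langle(\sigma^2+y^2)\,ss^T\rangle . \tag{8}$$

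We assume that the inputs are *isotropic*, in the sense that every orthogonal transformation of $s$ preserves its moments of orders two and four.⁴ This holds for $s\sim N(0,rI)$. It is automatic when $m=1$, where the only orthogonal maps are $\pm1$. Three numbers will enter:

$$r=\langle s_1^2\rangle,\qquad S=\langle s_1^4\rangle,\qquad T=\langle s_1^2|s|^2\rangle .$$

We assume $r>0$, so that $S\ge r^2>0$. Turning $v$ onto the first axis shows that

$$\langle y^2\rangle=r|v|^2,\qquad \langle y^4\rangle=S|v|^4,\qquad \langle y^2|s|^2\rangle=T|v|^2 . \tag{9}$$

The drift $A$ is linear in $v$, and $B$ is quadratic with $B\ge\sigma^2rI$. The hypotheses on $A$ and $B$ made above therefore hold, and it remains to find $G$.

The idea is to differentiate before averaging. Each exemplar moves the weights along its own input direction, so (2) and (8) involve only the derivative along $s$:

$$J[P]=-\mu\left\langle s\left\{yP+\frac\mu2\,(s\cdot\nabla)\big[(\sigma^2+y^2)P\big]\right\}\right\rangle .$$

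Take $P=p(|v|^2)$. Since $(s\cdot\nabla)y=|s|^2$ and $(s\cdot\nabla)|v|^2=2y$,

$$J[P]=-\mu\,\Big\langle ys\,\big\{(1+\mu|s|^2)\,p+\mu(\sigma^2+y^2)\,p'\big\}\Big\rangle . \tag{10}$$

This is zero at $v=0$. For $v\ne0$, reverse the part of $s$ perpendicular to $v$. The reflection preserves $y$ and $|s|$. It also preserves the average (10), whose terms have degree two or four in $s$. The perpendicular part thus averages to zero, and we may replace the vector factor $s$ by its projection $yv/|v|^2$.⁵ Now (9) gives

$$J[P]=-\mu\,\big\{(r+\mu T)\,p+\mu\,(r\sigma^2+S|v|^2)\,p'\big\}\,v . \tag{11}$$

The expression in braces vanishes for the power law⁶

$$G(v)=\left[1+\frac{S}{r\sigma^2}|v|^2\right]^{-\alpha},\qquad \alpha=\frac TS+\frac{r}{\mu S}, \tag{12}$$

which is integrable exactly when $2\alpha>m$. This proves the main result.

**Theorem.** *Consider LMS with rate $\mu>0$, inputs with finite isotropic second and fourth moments and $r>0$, and independent zero-mean target noise of variance $0<\sigma^2<\infty$. If $2\alpha>m$, the Fokker-Planck equation (3) has exactly one equilibrium density, $P_s=G/K$ with $K=\int G\,dv$. Its current is zero, so detailed balance holds. If $2\alpha\le m$, there is no equilibrium density.*

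### 2.2 Special Cases and Consequences

For $s\sim N(0,rI)$ the coordinates are independent, so $S=3r^2$ and $T=S+(m-1)r^2=(m+2)r^2$. The theorem gives equation (18) of LM,

$$P_s(v)=\frac1K\left[1+\frac{3r}{\sigma^2}|v|^2\right]^{-\left(\frac{m+2}{3}+\frac1{3r\mu}\right)} . \tag{13}$$

The condition $2\alpha>m$ becomes $(m-4)\mu r<2$. It is implicit in LM, because it is precisely the condition that their constant $K$ be finite.

For $m=1$ we have $T=S$ whatever the input distribution. We obtain equation (19) of LM, which is normalizable for every $\mu>0$:

$$P_s(v)=\frac1K\left[1+\frac{S}{r\sigma^2}v^2\right]^{-\left(1+\frac r{\mu S}\right)} . \tag{14}$$

The *potential conditions*, which LM use as a starting point, now follow as a consequence. They state that the field $Z$ defined by $B_{ij}Z_j=\frac\mu2\partial_jB_{ij}-A_i$ has no curl. By (2), $J[G]=-\mu B\,(ZG+\frac\mu2\nabla G)$. This is zero, so $Z$ is the gradient of the *effective potential*

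$$\mathcal F(v)=-\frac\mu2\log G=\frac{r+\mu T}{2S}\,\log\left[1+\frac{S}{r\sigma^2}|v|^2\right], \tag{15}$$

and $P_s=e^{-2\mathcal F/\mu}/K$. The mean cost is $\frac12\langle(\epsilon-y)^2\rangle=\frac12(\sigma^2+r|v|^2)$, and all its Gibbs densities are Gaussian. Since $P_s$ has power-law tails, it is not a Gibbs density for the cost at any temperature.

A Gaussian does appear at small learning rates. Put $\delta=\mu S/r$, which equals $3\mu r$ for Gaussian inputs, and rescale by $v=(\mu\sigma^2/2)^{1/2}z$. The Cauchy-Schwarz inequality gives $0<T/S\le m$. Hence, as $\delta\to0$ with $m$ fixed,

$$G=\left(1+\tfrac12\delta|z|^2\right)^{-1/\delta-T/S}\;\longrightarrow\;e^{-|z|^2/2}.$$

For $\delta\le1/m$, Bernoulli's inequality bounds $G$ by the integrable function $(1+|z|^2/(2m))^{-m}$. By dominated convergence, the density of $z$ tends in $L^1$ to the standard normal density. In this sense $v$ is asymptotically Gaussian with covariance $(\mu\sigma^2/2)I$.

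## 3 An Exact Equation without Summation

In the sign-of-gradient rule, each step draws an exemplar $x$ and, independently, a uniform index $j\in\{1,\dots,m\}$. Only $\omega_j$ changes. It moves by $\mu H_j$, where

$$H_j(\omega,x)=-\operatorname{sign}\frac{\partial\mathcal E(\omega,x)}{\partial\omega_j}\in\{-1,0,1\}$$

and $\mathcal E$ is the cost on that exemplar. In this section sums are written explicitly. Put $A_j=\langle H_j\rangle$ and $B_{jj}=\langle H_j^2\rangle$, and let $\mu_j$ be $\mu$ times the $j$th unit vector.

The indicator of the event $H_j=\pm1$ is $\frac12(H_j^2\pm H_j)$. The weights therefore jump from $\omega$ to $\omega\pm\mu_j$ with probability $(B_{jj}(\omega)\pm A_j(\omega))/(2m)$, and make no other moves. Subtracting the probability that leaves $\omega$ from the probability that arrives gives

$$\begin{aligned}P(\omega,n+1)-P(\omega,n)=\frac1{2m}\sum_{j=1}^m\Big\{&\big[(B_{jj}+A_j)P\big](\omega-\mu_j)\\&+\big[(B_{jj}-A_j)P\big](\omega+\mu_j)-2\big[B_{jj}P\big](\omega)\Big\},\end{aligned} \tag{16}$$

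with $P$ on the right taken at time $n$. Grouping the terms in $A_j$ and in $B_{jj}$ gives equation (21) of LM.⁷ No smoothness is used, so (16) holds both for densities and for point masses on a lattice.

## 4 Discussion

The computation of the LMS equilibrium consists of equations (10) and (11). It is short because the average over inputs is postponed until the quantity being averaged is a vector. Symmetry fixes the direction of that vector, and three scalar moments fix its length. The entries of $B$, its divergence and its inverse are never evaluated, and there is no curl to test or line integral to perform. Even checking the known answer (13) against the explicit matrix of LM would require moment factoring and the divergence of that matrix, and would leave (14) as a separate case.

The proof also identifies what is responsible for the power law. Isotropy of the second and fourth input moments suffices, and Gaussianity serves only to give $S$ and $T$ particular values.

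## Footnotes

¹ For the LMS model of section 2.1, the differentiability requirement loses nothing. Every distributional solution of a homogeneous linear elliptic equation with smooth coefficients is smooth (Folland 1995, chapter 6). We make no other use of this fact.

² See Heskes (1994) for the limitations of the Fokker-Planck approximation, and Gürbüzbalaban, Şimşekli and Zhu (2020) for the tails of the discrete chain.

³ Applying a convex or concave function to the ratio of two solutions, and then cutting off, is an established route to uniqueness. See Bogachev *et al.* (2015, chapter 4). We claim no novelty for this step.

⁴ A remark in section 2 of LM mentions only an isotropic correlation matrix. It has to be read with the Gaussian assumption that their derivation goes on to make. To see this, take $m=2$, $\sigma=1$, and independent $s_1,s_2$ equal to $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Then $\langle ss^T\rangle=I$, while $B_{11}=1+2v_1^2+v_2^2$, $B_{22}=1+v_1^2+2v_2^2$ and $B_{12}=2v_1v_2$. The field of section 2.2 is $Z_i=(1+3\mu)(v_i+v_i^3)/\det B$. Its curl, $\partial_1Z_2-\partial_2Z_1=2(1+3\mu)\,v_1v_2(v_1^4-v_2^4)/(\det B)^2$, is not identically zero.

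⁵ This is the moment version of a classical fact: for spherically distributed $s$, the conditional mean of $s$ given $s\cdot v$ is parallel to $v$ (see Eaton 1986).

⁶ For $m=1$, setting (11) to zero gives the familiar equation for the invariant density of a Pearson diffusion (Forman and Sørensen 2008).

⁷ LM derive this equation by summing the Kramers-Moyal series, and afterwards explain its form by the nearest-neighbor dynamics. We have turned their remark into the proof, using the usual gain-loss equation for a random walk.
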